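# Consistency of the Smoothed Minimum Spanning Tree for High-Density Clusters in the Plane

Claude

*Autonomous unpublished manuscript*

Hartigan (1981) suggested improving single linkage by repeatedly averaging each link of the minimum spanning tree with its neighbors before cutting the tree. This procedure is analyzed for $n$ points from a uniformly continuous density having a finite moment of some positive order. In the plane, let the number of rounds be $t=o(n/\log^2 n)$. The smoothed links estimate the density and the levels at which points merge, uniformly wherever the density is bounded away from zero, if and only if $t/\log^2 n\to\infty$. In that case any two disjoint high-density clusters are completely separated. In $r\ge3$ dimensions, with $t/\log^2n\to\infty$ and $t=o(n^{2/r}/\log^2n)$, complete separation is proved for sufficiently deep valleys. The planar result rests on a law of large numbers that holds simultaneously for all large subtrees with few boundary points.

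KEY WORDS: Minimum spanning tree; High-density clusters; Continuum percolation; Random walk.

## 1. SMOOTHING THE MINIMUM SPANNING TREE

Join $n$ points in $R^r$, $r\geq2$, by their minimum spanning tree, and call two links *neighbors* if they share an endpoint. Let $\ell_0(e)=|e|$ be the length of the link $e$, and let $\ell_{t+1}(e)$ be the mean of $\ell_t$ over $e$ and its neighbors. The *smoothed clusters* after $t$ rounds are the components left when all links with $\ell_t$ above some threshold are removed. For $t=0$ they are the single-linkage clusters. The procedure occupies one paragraph in the last section of Hartigan (1981). No analysis is given there, and none seems to have appeared since.

Suppose that the points are a sample from a density $f$. The *high-density clusters* are the components of the sets $\{f\ge c\}$. A procedure is *fully consistent* for disjoint high-density clusters $A$ and $B$ if, with probability tending to one, it has two disjoint clusters containing all the sample points of $A$ and of $B$, respectively. Hartigan showed that single linkage fails this test whenever $A$ and $B$ are joined at a positive level. It can recover a positive fraction of each (Hartigan 1981; Penrose 1995).

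Full consistency has been obtained by bringing in $k$th nearest neighbor or kernel density estimates (Chaudhuri et al. 2014). Eldridge, Belkin, and Wang (2015) strengthen it to convergence of the levels at which points merge. Closer to Hartigan's proposal are Zahn (1971), who compares each link with the mean of nearby links, and Stuetzle (2003), who prunes the single-linkage hierarchy. Neither proves consistency.

The difficulty is that $\ell_t$ averages over a piece of the tree, and the tree itself selects the piece. The laws of large numbers of Aldous and Steele (1992) and Penrose and Yukich (2003) concern the whole tree or fixed regions of space. They leave room for a long thin branch whose links are atypical, and a single such branch could spoil full consistency. Aizenman et al. (1999) bound the number and roughness of long branches in the plane. Garban, Pete, and Schramm (2018) construct the scaling limit of a lattice version of the tree. Neither paper treats averages over branches.

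Section 2 shows that the planar tree has no thin branches, and deduces a law of large numbers that is uniform over sets of links. Section 3 applies this law to the random walk that performs the averaging.

## 2. BRANCHES OF THE TREE FOR POISSON POINTS

A *configuration* is a locally finite set whose interpoint distances are distinct. A pair of points is a *link* if no chain of shorter steps joins them. The links of a finite configuration form its minimum spanning tree. Two facts are immediate.

- The shortest pair leaving a finite set is a link.
- No point is closer to both ends of a link than they are to each other. Hence the open ball with a link as diameter is empty, and degrees are bounded in terms of $r$.

Let $\pi(e)$ be one plus the number of neighbors of $e$. For a set $S$ of links, let $\partial S$ be the set of points incident both to a link in $S$ and to a link not in $S$.

A *$u$-cluster* is a component of the graph joining points at distance at most $u$. Let $O_u$ be the union of the closed balls of radius $u/2$ about the points, and let $O(K)$ be its component corresponding to the $u$-cluster $K$. The *hull* $\hat K$ consists of $K$ and the points in bounded components of the complement of $O(K)$.

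Write $Q_k=[-k,k]^r$, let $N(Q)$ count the points in $Q$, and let $C$ denote constants that may change from line to line. We use the *unicoherence* of rectangles and of $R^r$: each component of the complement of a closed connected set has connected relative boundary.

**Lemma 1.** A link that meets $O(K)$ has an end in $K$. If $K$ is finite, it is connected by links of length at most $u$, and the links with both ends in $\hat K$ form the minimum spanning tree of $\hat K$.

*Proof.* Suppose that a link $xy$, with $x,y\notin K$, contains a location $p$ within $u/2$ of $z\in K$. Both $|x-p|$ and $|y-p|$ exceed $u/2$. Thus $|x-z|\le|x-p|+u/2<|x-y|$, and likewise $|y-z|<|x-y|$, which is impossible.

The shortest pair leaving a nonempty proper subset of $K$ is a link of length at most $u$, and it ends in $K$. The shortest pair leaving a nonempty subset of $\hat K\setminus K$ is a link that ends in $\hat K$, by the first assertion. So $K$ and $\hat K$ are connected by their own links. These remain links when the other points are discarded. ∎

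For the rest of this section $r=2$ and, unless otherwise stated, the points form a Poisson process of unit intensity. The *annulus* of the square $z+Q_\rho$ is the closure of $z+(Q_{3\rho}\setminus Q_\rho)$, and a *circuit* in an annulus goes around its hole. Let $a(u,\rho)$ be the probability that $O_u$ crosses this annulus from inside to outside. Four standard results are needed.

**(P1)** There is an increasing homeomorphism $\psi$ of $[0,1]$, independent of $u$ and $\rho$, with the following property. If $O_u$ crosses a $6\rho\times2\rho$ rectangle the short way with probability $p$, it crosses the long way with probability at least $\psi(p)$. Köhler-Schindler and Tassion (2023, Theorem 1) prove this for every positively associated bond percolation invariant under the symmetries of the square lattice. To apply it, declare an edge of a fine grid open when it lies in $O_u$, and let the mesh tend to zero.

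By the Harris–FKG inequality, $a(u,\rho)\le1-(1-p)^4$, and the annulus contains a circuit of $O_u$ with probability at least $\psi(p)^4$. Longer crossings, occupied or vacant, are obtained by the usual gluing.

**(P2)** Tile the plane by equal squares. Mark each square by an event of probability at most $\delta$, determined by the points within five side lengths of it. If the constant $\delta$ is small enough, a given square begins a chain of $j$ distinct, successively touching marked squares with probability at most $e^{-j}$. This follows by counting chains, and we fix such a $\delta$. The same holds for inhomogeneous Poisson processes and, with another $\delta$, in any dimension and for any fixed range of dependence.

**(P3)** There is $u_c\in(0,\infty)$ such that the probability that $O_u$ crosses a growing rectangle of fixed shape tends to 0 for $u<u_c$ and to 1 for $u>u_c$ (Ahlberg, Tassion, and Teixeira 2018, Theorem 1.1).

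**(P4)** The probability that there are $j$ disjoint sets of points, the discs of each set crossing the annulus, is at most $a(u,\rho)^j$. This is the BK inequality (Meester and Roy 1996, Chapter 2).

Fix $0<\gamma<1/4$. For large $L$, put $D=L^{1-\gamma}$.

**Lemma 2.** Let $\rho=L^{1-2\gamma}$. The following holds with probability $1-O(1/L)$. If $K\subset Q_{4L}$ has diameter between $D/3$ and $D$, and is a $u$-cluster for some $u\le\sqrt L$, then for some such $u$ the set $O(K)$ contains a circuit around a translate of $Q_\rho$.

*Proof.* Tile by squares of side $2\rho$. By (P2) and (P3), with the required probability every curve of diameter at least $D/3$ in $Q_{5L}$ visits a square whose annulus contains a circuit of $O_{2u_c}$. The curve meets that circuit. This settles all $u\ge2u_c$.

A first-moment bound shows that, with probability $1-O(1/L)$, no two interpoint distances below $3u_c$ in $Q_{5L}$ differ by less than $L^{-5}$. Every remaining $K$ is then a $u$-cluster for some multiple $u\le3u_c$ of $L^{-5}$. So it suffices to bound the failure probability for each fixed $u\le3u_c$ by $L^C\exp(-L^\gamma/C)$.

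If $a(u,\rho)\le\delta$, (P2) gives this bound for the existence of $K$. Assume therefore that $a(u,\rho)>\delta$. By (P3), $u\ge u_c/2$.

*Floors.* Let $F$ be a rectangle of width $D/10$ and height $4D$. A *floor* is a connected, relatively open set $W\subset F$ such that

- $W$ contains the bottom side and misses the top side;
- its relative boundary $\partial W$ is connected, lies in $O_u$, and is at distance at least $D$ from those two sides;
- $O_u\cap W$ is compact.

Let $\Gamma$ be the component of $O_u\cap F$ containing $\partial W$. The set $\Gamma\cap W$ is open and closed in $\Gamma$, hence empty, so $W$ is the bottom component of $F\setminus\Gamma$. There are thus no more floors than discs meeting $F$.

Conversely, take $K$ as in the statement. For one of $O(L^2)$ fixed rectangles $F$, possibly rotated by a right angle, a component $\Gamma$ of $O(K)\cap F$ joins the left and right sides and stays at distance at least $D$ from the top and bottom. By unicoherence, the bottom component of $F\setminus\Gamma$ is a floor.

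Call a floor *bad* if the component of $O_u$ containing $\partial W$ has no circuit around a translate of $Q_\rho$. We bound the expected number of bad floors in $F$.

Pave the plane with cells of diameter $u/20$, and let $W^+$ be the union of the cells within $0.55u$ of $W$. All of $W^+$ is within $0.6u$ of $W$. Whether $W$ is a floor depends only on the points in $W^+$. For each possible union of cells, the floors having that union as $W^+$ are therefore determined by the points inside it, and the points outside it form an independent Poisson process. It suffices to show that, given the points in $W^+$, a floor $W$ is bad with probability at most $\exp(-L^\gamma/C)$.

*Attachment to a floor.* Call a location *near* if it is within $0.8u$ of $W$, and *far* otherwise. We claim that a near point $z\in F\setminus W^+$ of the process, at distance more than $u$ from the sides of $F$, belongs to the cluster whose discs cover $\partial W$.

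Let $v\in\partial W$ be closest to $z$. Since $W$ has vacant locations arbitrarily close to $v$, every disc containing $v$ has $v$ on its boundary. Suppose that all their centers $w$ satisfied $(w-v)\cdot(z-v)<0$. Vacant locations of $W$ close to $v$ could then move a fixed short distance in the direction $z-v$ without meeting $O_u$. They would stay in $W$, contrary to the choice of $v$. So some center has $(w-v)\cdot(z-v)\ge0$, and $|w-z|^2\le(0.25+0.64)u^2<u^2$. This proves the claim.

*Independent trials.* Choose at least $L^\gamma/C$ vertical lines in $F$, at least $100\rho$ from each other and from the vertical sides. Along each, lower a translate $q+Q_{5\rho}$ from the top until it first touches the closure of $W$.

For comparison, replace the points in $W^+$ by an independent Poisson process. By (P1), with probability at least $1/C$ the resulting discs contain a circuit in $q+(Q_{3\rho}\setminus Q_\rho)$, a circuit in $q+(Q_{9\rho}\setminus Q_{7\rho})$, and a path in $q+Q_{9\rho}$ joining them. The inner circuit uses only far points, and the outer circuit meets $W$.

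The far points are the same in both processes. Using only the far points in $q+Q_{10\rho}$, let $Y$ be the union of the $u$-clusters whose discs contain a circuit around $q+Q_\rho$. Let $Y'$ be the set of near locations within $u$ of $Y$. On the event just described, the comparison process has a point in $Y'$. Hence $E\min(1,\operatorname{area}Y')\ge1/C$.

If $Y'$ meets $W^+$, some $y\in Y$ is within $1.6u$ of $W$. On a shortest segment from $y$ to $\partial W$, take the location at distance $0.7u$ from $W$. The disc of radius $0.05u$ about it lies in $Y'\setminus W^+$. In every case, therefore,
$$\operatorname{area}(Y'\setminus W^+)\ge\min(\operatorname{area}Y',\,1/C).$$
So the original process has a point in $Y'\setminus W^+$ with probability at least $1/C$. By the claim, such a point joins a circuit to $\partial W$. The trials for different lines use disjoint regions, and the bound follows. ∎

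For a point $y$, let $\tau(y)$ be the least $u$ for which its $u$-cluster has diameter greater than $D$. A *descent* is a path of links $y_0,\dots,y_m$ along which $\tau$ does not increase and $|y_i-y_{i+1}|\le\tau(y_i)$.

**Lemma 3.** There is an event of probability $1-O(1/L)$, determined by the points in $Q_{5L}$, on which the following hold whatever the configuration outside $Q_{5L}$. Every link meeting $Q_{4L}$ has length at most $\sqrt L$, and every descent in $Q_{4L}$ has diameter less than $L$.

*Proof.* The first assertion holds if $Q_{5L}$ contains no empty open disc of diameter $\sqrt L$.

By (P1), there is $\delta'\in(0,1)$ such that $a(u,D)\ge1-\delta'$ makes the probability of a circuit at least $1-\delta$. Choose $u_+$ with $a(u_+,D)=1-\delta'$. By (P3), $u_+\le2u_c$ for large $L$.

Tile by squares of side $2D$. For an interval $I\subset(0,u_+]$, call a square *$I$-marked* if its annulus is crossed by a chain of points with steps at most $u_+$ and with all values of $\tau$ in $I$. This event is determined within distance $10D$ of the square. Let $q(I)$ be its probability.

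Disjoint intervals require disjoint sets of points. So for disjoint $I_1,I_2,\dots$, (P4) gives
$$\sum_i q(I_i)\le\sum_{j\ge1}(1-\delta')^j\le1/\delta'.$$
The values of $\tau$ are interpoint distances, which almost surely avoid any given number. Hence $q(I)$ is continuous in the endpoints of $I$ and vanishes for degenerate $I$. We can therefore cut $(0,u_+]$ into at most $1+1/(\delta\delta')$ intervals, each having $q(I)\le\delta$.

Add the interval $(u_+,\infty]$, for which a square is marked if its annulus contains no circuit of $O_{u_+}$. By (P2), with probability $1-O(1/L)$ none of these intervals has a chain of $L^{\gamma/2}$ or more marked squares all meeting $Q_{4L}$.

A descent of diameter at least $L$ splits into a bounded number of pieces, one for each interval, joined by links of length at most $\sqrt L$. One piece has diameter at least $L/C$. It visits a chain of at least $L^\gamma/C$ squares and crosses the annulus of each.

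All these squares are marked. For an interval within $(0,u_+]$ this is the definition. For the last interval, a circuit would meet a link of the piece. By Lemma 1 an end of that link would lie in a $u_+$-cluster of diameter greater than $D$, contradicting $\tau>u_+$. So there is no such descent. ∎

*Note.* Descents resemble the ponds and outlets of invasion percolation, which Damron and Sapozhnikov (2011) count on the square lattice by near-critical estimates. Here the bound on $\sum q(I_i)$ takes the place of those estimates.

**Theorem 1.** There is an event of probability $1-O(1/L)$, determined by the points in $Q_{5L}$, on which the following holds whatever the configuration outside. Every point in $Q_{2L}$ is connected by links within $Q_{4L}$ to at least $L^{2-4\gamma}$ other points.

*Proof.* Take the events of Lemmas 2 and 3. Require also that every translate of $Q_\rho$ in $Q_{5L}$ contain more than $\rho^2+1$ points, where $\rho=L^{1-2\gamma}$.

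For $y\in Q_{3L}$, let $K(y)$ be the set of points joined to $y$ by steps shorter than $\tau(y)$. It is a $u$-cluster for $u$ just below $\tau(y)$, its diameter is at most $D$, and $\tau$ is constant on it. The shortest pair leaving it is a link of length $\tau(y)$, so $\tau(y)\le\sqrt L$. The outer end $z$ of that link has $\tau(z)\le\tau(y)$.

Start from any point $y$ of $Q_{2L}$, and travel through $K(y)$ to $z$. If $\tau(z)<\tau(y)$, repeat from $z$. The route is a descent, so it stays in $Q_{3L}$ and must end with $\tau(z)=\tau(y)$.

Since distances are distinct, $K(y)\cup K(z)$ is then the whole $\tau(y)$-cluster of $y$, and its diameter exceeds $D$. One of the two parts has diameter at least $(D-\sqrt L)/2\ge D/3$. By Lemma 2, at a suitable level its hull contains more than $\rho^2+1$ points. This hull lies in $Q_{4L}$, and by Lemma 1 it is connected by its own links. ∎

The next lemma is a circuit argument of the kind used by Alexander (1996).

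**Lemma 4.** There is $\beta\in(0,1)$ such that, for large $k$, an event of probability at least $1-k^{-\beta}$, determined by the points in $Q_k$, has the following property. The links meeting $Q_{\sqrt k}$ and their weights $\pi$ do not depend on the configuration outside $Q_k$, and these links are connected to each other by links within $Q_k$.

*Proof.* Consider the scales $\rho=2\cdot20^j\sqrt k\le k/10$, $j\ge0$. At each, choose $u\le2u_c$ so that $p=1/2$ in (P1). A vacant crossing the long way then also has probability $1/2$. So with probability at least $1/C$ there is an occupied circuit in $Q_{3\rho}\setminus Q_\rho$ and a vacant circuit in $Q_{9\rho}\setminus Q_{7\rho}$.

The scales are independent, so the probability that all fail is at most a negative power of $k$. Success gives a cluster, determined by the points in $Q_k$, whose hull lies in $Q_k$ and contains every point of $Q_{2\sqrt k}$.

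Require also that $Q_{3\sqrt k}$ contain no empty open disc of diameter $\sqrt k/2$. The links meeting $Q_{\sqrt k}$ and their neighbors then lie in $Q_{2\sqrt k}$, and Lemma 1 applies. ∎

On this event we say that $Q_{\sqrt k}$ is *sealed* in $Q_k$.

Give each link the mass $\pi(e)(|e|+1)$, spread uniformly along it. In any configuration, for $k\ge1/2$,
$$\text{the total mass in }Q_k\text{ is at most }C\{N(Q_{2k})+k^2\}.\tag{1}$$
Indeed, the rhombi with angles $60^\circ$ and $120^\circ$ that have the links as long diagonals do not overlap (Gilbert and Pollak 1968). Comparing areas in $Q_{2k}$ gives $\sum\min(|e|,k)^2\le Ck^2$ over the links meeting $Q_k$. There are consequently at most $CN(Q_{2k})+C$ such links, and each contributes at most $C\{1+\min(|e|,k)^2\}$.

For the unit Poisson process, define the finite positive constant
$$\kappa=\frac{\text{mean of }\sum\pi(e)|e|\text{ per unit area}}{\text{mean of }\sum\pi(e)\text{ per unit area}}.$$

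**Theorem 2.** For each $\epsilon>0$ there are $\epsilon'>0$ and $M<\infty$ with the following property. Let $R\ge M$ and $\lambda>0$. Let a Poisson process in the plane have an integrable intensity lying between $1-\epsilon'$ and $1+\epsilon'$ on $Q_{2R}$. With probability at least $1-e^{-\lambda}$, every set $S$ of links contained in $Q_R$ satisfies
$$\Big|\sum_{e\in S}\pi(e)(|e|-\kappa)\Big|\le\epsilon|S|+M\Lambda,\qquad\Lambda=(|\partial S|+1)\log R+\lambda.\tag{2}$$

*Proof.* Let $\mu$ be the signed measure that spreads $\pi(e)(|e|-\kappa)$ uniformly along each link, and let $\mu_S$ be the part due to $S$. In this proof $C$ does not depend on $L$.

*One box.* Consider first the unit Poisson process. The values of $\mu$ on unit squares have mean zero and, by (1), a finite fourth moment. For two unit squares at a large distance $d$, multiply each value by the indicator that its square is sealed at scale $k=d/4$. The products are independent, and each differs from the original value by at most $Cd^{-\beta/4}$ in $L^2$. So the covariance is $O(d^{-\beta/4})$, and a square $\sigma$ of integer side $m$ has $E|\mu(\sigma)|\le Cm^{2-\beta/8}$.

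Let $L$ be a large perfect square, and tile $Q_L$ by $L$ squares of side $2\sqrt L$. Charge each tile $\sigma$ the amount $|\mu(\sigma)|$ if it is sealed at scale $L$, and the bound (1) otherwise. The total charge $V$ is determined by the points in $Q_{2L}$, and $EV\le CL^{2-\beta/16}$. If $\partial S$ misses $Q_{5L}$, then $S$ contains all or none of the links meeting a sealed tile, so $|\mu_S(Q_L)|\le V$.

Put $\eta=\beta/40$ and $4\gamma=\eta/8$. Call $Q_L$ *good* if $V\le L^{2-\eta}$, $N(Q_{2L})\le20L^2$, and the events of Lemma 3 and Theorem 1 occur. Goodness is determined in $Q_{5L}$, and for large $L$ it fails with probability at most $L^{-\eta}/2$. If $Q_L$ is good, $S$ meets $Q_L$, and $\partial S$ misses $Q_{5L}$, then
$$|\mu_S(Q_L)|\le L^{2-\eta},\quad\text{and } S\text{ has at least }L^{2-\eta/8}\text{ links in }Q_{4L}.\tag{3}$$
By coupling, we may choose $\epsilon'$, depending on $L$, so that the failure probability is at most $L^{-\eta}$ for every intensity within $\epsilon'$ of 1 on $Q_{5L}$.

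*Many boxes.* Turn to the given process, with $R\ge6L$. Tile the plane by translates of $Q_L$, and call those meeting $Q_R$ *boxes*. For $B=z+Q_L$, put $Z_B=0$ if $B$ is good, and $Z_B=1+N(z+Q_{2L})/L^2$ otherwise. The Cauchy–Schwarz inequality gives $Ee^{25Z_B}\le1+CL^{-\eta/2}$. The boxes fall into 25 classes, within each of which the $Z_B$ are independent.

Group the boxes into $k\times k$ *blocks*, with $k=\lceil L^{\eta/4}\rceil$, as in the theory of greedy lattice animals (Cox et al. 1993). By Hölder's inequality, the sum of $Z_B$ over any fixed $j$ blocks has exponential moment at most $e^{Cj}$. At most $(CR^2)^iC^j$ families of $j$ blocks have $i$ connected components. By Markov's inequality, with probability at least $1-e^{-\lambda}$ every family satisfies
$$\sum Z_B\le Cj+Ci\log R+\lambda.\tag{4}$$

Let $\mathcal A$ be the set of boxes met by $S$. Each component of $S$ contains a point of $\partial S$ unless it is the whole tree, so $\mathcal A$ has at most $|\partial S|+1$ components. A connected set of $m$ boxes can be toured in $2m$ steps, so it meets at most $C(m/k+1)$ blocks. Hence (4) gives $\sum_{\mathcal A}Z_B\le C(|\mathcal A|/k+\Lambda)$.

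It follows that (3) applies to all but $C(|\mathcal A|/k+\Lambda)$ boxes of $\mathcal A$. Using (1) on the exceptions,
$$|\mu_S(R^2)|\le CL^{2-\eta/4}|\mathcal A|+CL^2\Lambda.$$
For large $L$, (3) applies to at least $|\mathcal A|/2-C\Lambda$ boxes, and its second part counts each link at most 25 times. So
$$|\mathcal A|\le50L^{\eta/8-2}|S|+C\Lambda.$$
The left side of (2) is therefore at most $CL^{-\eta/8}|S|+CL^2\Lambda$. Choose $L$ with $CL^{-\eta/8}\le\epsilon$. ∎

## 3. CONSISTENCY OF THE SMOOTHED TREE

Call a density $f$ *regular* if it is uniformly continuous and $\int|x|^\alpha f(x)\,dx<\infty$ for some $\alpha>0$. The sets $\{f\ge c\}$, $c>0$, are then compact. Following Hartigan, let $v(A)=\inf_Af$, and let the *similarity* $s$ of two points or clusters be the largest $c$ for which they lie in one component of $\{f\ge c\}$. The maximum is attained, since a decreasing intersection of compact connected sets is connected.

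In the plane, put
$$\hat f(e)=\frac{\kappa^2}{n\,\ell_t(e)^2},$$
and let $\hat s(x,y)$ be the minimum of $\hat f$ along the tree path between distinct sample points $x$ and $y$. This is the level at which $x$ and $y$ merge in the smoothed hierarchy.

"With high probability" means with probability tending to one. An event of probability $O(1/n)$ for a Poisson process of intensity $nf$ has probability $O(n^{-1/2})$ for a sample of size $n$, by conditioning on the number of points. We use this transfer freely.

**Lemma 5.** On a tree with $n$ points and bounded degrees, let $P$ be the averaging matrix, so that $\ell_t=P^t\ell_0$. Fix a link $e_0$, a constant $p>0$, and $2\le t\le n$. Put $h(e)=P^t(e_0,e)/\pi(e)$ and $H=\max(h-t^{-p},0)$. Then

- **I** $h(e)\le2\exp(-d^2/2t)$ if $e$ is $d$ steps from $e_0$;
- **II** $h\le Ct^{-1/2}$;
- **III** the sum of $|H(e)-H(e')|$ over pairs of neighbors is at most $Ct^{-1/4}(\log t)^{1/2}$.

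*Proof.* The matrix $P$ is reversible with respect to $\pi$, and its diagonal is bounded below by some $\theta>0$. Part I is the Carne–Varopoulos bound (Carne 1985). Write
$$\mathcal E(g,g')=\sum_e\pi(g-Pg)g'=\sum_{\text{pairs of neighbors}}\{g(e)-g(e')\}\{g'(e)-g'(e')\}.$$

Part II is Nash's argument. Let $h_j$ be $h$ at time $j$, let $y_j=\sum\pi h_j^2$, and let $m=\max h_j\ge y_j$. Since $h_{j+1}=Ph_j$, and the eigenvalues of $P$ are at least $2\theta-1$, we have $y_j-y_{j+1}\ge2\theta\,\mathcal E(h_j,h_j)$.

Fewer than $2/m$ links have $h_j>m/2$. If $y_j>2/(n-1)$, some link within $2/m$ steps of the maximum therefore has $h_j\le m/2$, and $\mathcal E(h_j,h_j)\ge m^3/8\geq y_j^3/8$. Consequently $y_j\le Cj^{-1/2}$ for $1\le j\le n$, from every starting link. Splitting $t$ in half and applying the Cauchy–Schwarz inequality gives II.

For III, write $P=\theta I+(1-\theta)P'$ with $P'$ stochastic. Then $P^t$ is a binomial mixture of powers of $P'$. Comparing the binomial laws for $t$ and $t+1$ gives $\sum\pi|h-Ph|\le Ct^{-1/2}$. The function $\phi=\log\max(t^ph,1)$ lies between 0 and $p\log t$, so $\mathcal E(h,\phi)\le Ct^{-1/2}\log t$. For neighbors with $h(e)\ge h(e')$,
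$$\{H(e)-H(e')\}^2\le h(e)\{h(e)-h(e')\}\{\phi(e)-\phi(e')\}.$$
Now apply the Cauchy–Schwarz inequality and $\sum\pi h=1$. ∎

*Note.* Part III is a version of the entropy method; see Benjamini et al. (2015).

Consider numbers of rounds $t=t_n$ satisfying
$$t/\log^2n\to\infty,\qquad t=o(n^{2/r}/\log^2n).\tag{5}$$

**Lemma 6.** Let $f$ be regular, assume (5), and let $g(l)=\pm(l-\kappa')$ for a constant $\kappa'>0$. Suppose that there are $\epsilon\ge0$ and $M$ such that, for all large $R$, all $\lambda>0$, and all integrable Poisson intensities sufficiently close to 1 on $Q_{2R}$,
$$\sum_{e\in S}\pi(e)g(|e|)\le\epsilon|S|+M\Lambda\quad\text{for all sets $S$ of links in }Q_R\tag{6}$$
with probability at least $1-2e^{-\lambda}$. Then for each $c>0$, with high probability
$$g\big((nf(x))^{1/r}\ell_t(e)\big)\le\epsilon+o(1)$$
uniformly over links $e$ and locations $x\in e$ with $f(x)\ge c$.

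*Proof.* Choose $O(n)$ centers in $\{f\ge c\}$ so that each location in that set is within $n^{-1/r}$ of a center. For each center $x$, move it to the origin and magnify by $(nf(x))^{1/r}$. Put $d=C_1(t\log n)^{1/2}$ and $R=C_2t^{1/2}\log n$, with first $C_1$ and then $C_2$ large. By (5), $R=o(n^{1/r})$ and eventually $R\le t$. The magnified intensity is uniformly $1+o(1)$ on $Q_{2R}$.

With high probability the following hold at all centers.

- Inequality (6) holds with $\lambda=3\log n$.
- $N(Q_R)\le CR^r$.
- Links meeting $Q_R$ have length at most $C(\log n)^{1/2}$, since $Q_{2R}$ contains no empty ball of that diameter.
- All links have length at most $n^C$, by the moment condition.

Let $e_0$ be a link passing within a bounded distance of the origin, and apply Lemma 5 with $p=r+2$. Since $g$ is affine, in magnified units $g(\ell_t(e_0))=\sum\pi(e)h(e)g(|e|)$.

Links within $d$ steps of $e_0$ lie in $Q_R$. By I, the other links have $H=0$ and contribute $o(1)$ to the sum. Replacing $h$ by $H$ within $Q_R$ changes the sum by at most $Ct^{-r-2}R^r(\log n)^{1/2}=o(1)$.

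Now apply (6) to the sets $S_z=\{H>z\}$, and integrate over $0<z<\max H$. We have $\int|S_z|\,dz=\sum H\le1$. Also $\int|\partial S_z|\,dz$ is at most the sum in III, and $\max H\le Ct^{-1/2}$ by II. Thus
$$\sum\pi(e)H(e)g(|e|)\le\epsilon+CMt^{-1/4}(\log t)^{3/2}+CMt^{-1/2}\log n=\epsilon+o(1).$$
Uniform continuity of $f$ carries the bound from the centers to all $x$. ∎

**Lemma 7.** Let $f$ be regular and $c>0$. If $r=2$, let $k$ be any number in $(0,1)$. If $r\ge3$, let $k>0$ be sufficiently small, depending only on $r$. With high probability, the tree path between any two sample points in one component of $\{f\ge c\}$ has all its vertices in $\{f>kc\}$.

*Proof.* We first choose $k<k_1<k_2<1$ and $u$ so that, with high probability, two kinds of curve have diameter $O(n^{-1/r}\log n)$:

- curves in the region $\{f\ge k_2c\}$ that avoid $O_u$;
- curves in the band $\{kc\le f\le k_1c\}$ that lie in $O_u$.

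For $r=2$, take any such $k_1,k_2$, and $u=u_c\{nc(k_1+k_2)/2\}^{-1/2}$. Use squares whose side is a large multiple of $u$. Mark a square meeting the region if its annulus has no occupied circuit, and a square meeting the band if $O_u$ crosses its annulus. By (P3), scaling, and monotonicity in the intensity, (P2) applies.

For $r\ge3$, take $k_1=2k$ and $k_2=1/2$. Use cubes of side $b(nc)^{-1/r}$, and let $u$ be twice their diameter, so that $O_u$ covers every nonempty cube. Mark a cube meeting the region if it is empty, and a cube meeting the band if it meets $O_u$. Then (P2) applies if $b$ is large and $k$ is then taken small. In either case there are $O(n)$ cubes to consider, so the assertion follows.

With high probability every location in $\{f\ge c\}$ is within $o(1)$ of a sample point. Two sample points in one component are then joined by a sequence of sample points, with each consecutive pair in an open ball of radius $o(1)$ centered in $\{f\ge c\}$. Their tree path lies in the union of the paths for these pairs, so it suffices to treat one pair.

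Take its ball, add all components of the complement of $O_u$ that meet the ball, take the closure, and fill in the holes. The resulting set $U$ has diameter $o(1)$. Its boundary lies in $O_u$ and is connected by unicoherence, so it lies in $O(K)$ for a single $u$-cluster $K$. By Lemma 1, a link from a point of $U\setminus K$ ends in $U\cup K$. Hence the sample points of $U\cup K$ span a subtree.

Finally, $O(K)$ cannot cross the band, whose width is positive by uniform continuity. So $U\cup K\subset\{f>kc\}$. ∎

**Theorem 3.** Let $f$ be a regular density in the plane, let $t=o(n/\log^2n)$, and let $0<c<\max f$.

- **I** If $t/\log^2n\to\infty$, then in probability
$$\sup_{e,\;x\in e,\;f(x)\ge c}|\hat f(e)-f(x)|\to0,\qquad\max_{x\ne y}|\hat s(x,y)-s(x,y)|\to0,$$
where the maximum is over sample points in $\{f\ge c\}$.
- **II** If $t/\log^2n\to\infty$, the smoothed clusters are fully consistent for every two disjoint high-density clusters.
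- **III** If $t/\log^2n$ does not tend to infinity, both convergences in I fail.

*Proof.* The first convergence in I follows from Theorem 2 and Lemma 6, with both signs and arbitrary $\epsilon$. It holds for every $c>0$.

For the second, fix $0<\epsilon<\min(c,1)$. The tree path from $x$ to $y$ is a connected set, so it contains a location where $f=\max\{s(x,y),\epsilon\}$. Hence $\hat s\le s+\epsilon+o(1)$ uniformly. In the other direction, apply Lemma 7 with $k=1-\epsilon$ at the finitely many levels $\epsilon,2\epsilon,\ldots$ not exceeding $\max f$. This gives $\hat s\ge(1-\epsilon)(s-\epsilon)-o(1)$, proving I.

For II, disjoint clusters satisfy $s(A,B)<v=\min\{v(A),v(B)\}$. Pairs within $A$ or within $B$ have similarity at least $v$, and pairs with one point in each have similarity $s(A,B)$. By I, removing the links with $\hat f<\{s(A,B)+v\}/2$ gives the required clusters with high probability.

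For III, pass to a subsequence on which $t=O(\log^2n)$. Choose $x_0$ with $f(x_0)>c$, and magnify about it by $(nf(x_0))^{1/2}$. We work with the Poisson process, whose intensity is $1+o(1)$ on $Q_{2n^{0.4}}$.

Let $m=\lfloor\zeta\log n\rfloor$ for a small constant $\zeta>0$. In $Q_{n^{0.4}}$ place $\lceil n^{0.7}\rceil$ translates of $[-2,3m+7]\times[-7,7]$, at mutual distance at least $\log^3n$. Call a translate a *trap of type* $b\in\{2,3\}$ if, in its own coordinates, its points are exactly the following:

- one point within $0.01$ of each integer point on the perimeter of $[0,3m+5]\times[-5,5]$, these forming the *wall*;
- one point $y_j$ within $0.01$ of $(bj,0)$, for each $j=1,\dots,m$.

Each type has probability at least $e^{-Cm}\ge n^{-0.1}$ when $\zeta$ is small. So there are at least $n^{1/2}$ traps, except with probability $O(1/n)$.

The wall is a $1.1$-cluster, and its hull consists of the points of the trap. Let $y_0$ be the wall point near the origin. The pairs $y_{j-1}y_j$ have length within $0.02$ of $b$, and every other pair in the trap involving some $y_j$, $j\ge1$, is longer than $b+0.1$. By Lemma 1, $y_0y_1\cdots y_m$ is a path of links attached to the rest of the tree only at $y_0$. Removing these paths leaves the minimum spanning tree of the remaining points.

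Condition on which translates are traps, and on all points other than their $y_1,\dots,y_m$. This fixes the tree as an abstract graph, and so fixes $P$. The paths in different traps are independent, and each type has conditional probability at least $2^{-m}\ge n^{-0.1}$.

Let $e$ be the last link of a trap. Then $\ell_t(e)$ is a fixed weighted mean of the lengths within $t$ steps of $e$. Except with probability $O(1/n)$, the links in this region have length $O(\sqrt{\log n})$, so the mean involves no other trap.

The weight on the trap's own path is at least the probability that the walk $P$, started at $e$, stays on that path for $t=O(m^2)$ steps. By the invariance principle for a reflected walk, this is at least some constant $p_0>0$. Every value of $\ell_t(e)$ possible under type 3 therefore exceeds every value possible under type 2 by at least $0.96p_0$. For at least one of the types, all possible values differ from $\kappa$ by at least $0.4p_0$.

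The conditional probability that no trap has such a type is at most $(1-n^{-0.1})^{\sqrt n}$. So with high probability some last link has $\hat f(e)$ a fixed distance from $f(x_0)$. On that link $f=f(x_0)+o(1)$, and its ends have $\hat s=\hat f(e)$ and $s=f(x_0)+o(1)$. This proves III. ∎

**Theorem 4.** For each $r\ge3$ there is $k_r\in(0,1)$ with the following property. If $f$ is regular and (5) holds, the smoothed clusters are fully consistent for any disjoint high-density clusters with $s(A,B)\le k_r\min\{v(A),v(B)\}$.

*Proof.* Let $xy$ be a link of length $l$, and let $x'y'$ be a shorter link, labeled so that $(x-y)\cdot(x'-y')\ge0$. If their midpoints were within $l/4$, both $|x-x'|$ and $|y-y'|$ would be at most $l/\sqrt2+l/4<l$, and $xy$ would not be a link. So the balls of radius $|e|/8$ about the midpoints of links are disjoint, as well as empty.

Take a Poisson intensity between $1/2$ and 2 on $Q_{2R}$, and tile by cubes of a large fixed side $b$. Let $S$ be a set of links in $Q_R$ with total length $T$, meeting $j$ cubes. Then $j\le C(T/b+|\partial S|+1)$.

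Apply the counting argument of (4) twice: to the number of points in a cube, and to $b^r/2$ times the indicator that it is empty. With probability at least $1-2e^{-\lambda}$, for every $S$ the $j$ cubes contain at most $C(b^rj+\Lambda)$ points, and at most $Cb^{-r}(j+\Lambda)$ of them are empty. Here $C$ depends only on $r$.

The first bound gives $|S|\le Cb^r(T+\Lambda)$. A link longer than $Cb$ passes through at least $|e|/(Cb)$ cubes lying in its midpoint ball, so the second bound gives
$$T\le Cb|S|+Cb^{-r}T+C\Lambda.$$
Fix $b$ so that $Cb^{-r}\le1/2$. Since $1\le\pi\le C$, (6) holds with $\epsilon=0$ for $g(l)=\kappa_1-l$ and for $g(l)=l-\kappa_2$, where $0<\kappa_1<\kappa_2$ depend only on $r$. By Lemma 6, with high probability
$$\kappa_1-o(1)\le(nf)^{1/r}\ell_t\le\kappa_2+o(1)$$
uniformly on each set $\{f\ge c\}$, $c>0$.

Let $v=\min\{v(A),v(B)\}$, and take $k$ from Lemma 7. On the tree paths between points of $A$, and between points of $B$, we have $n^{1/r}\ell_t\le\kappa_2(kv)^{-1/r}+o(1)$. Every tree path from $A$ to $B$ passes through a location where $f=k_rv$, and there $n^{1/r}\ell_t\ge\kappa_1(k_rv)^{-1/r}-o(1)$. If $k_r<k(\kappa_1/\kappa_2)^r$, a threshold between these two bounds gives the required clusters. ∎

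## 4. INTERPRETING SMOOTHED CLUSTERS

In the plane, the abstract tree and its link lengths are enough to recover the hierarchy of a regular density. Once the tree is built, the coordinates may be discarded. The choice $t=\lceil\log^3n\rceil$ serves for every regular density and costs $O(n\log^3n)$ further operations. The constant $\kappa$ is needed only to label the levels.

Nearest neighbor density estimates need more than a constant multiple of $\log n$ neighbors to be uniformly consistent. Smoothing needs the square of that many rounds. The reason is that the tree contains unbranched dead ends with a number of links proportional to $\log n$, and averaging along a path reaches only about $\sqrt t$ links in $t$ rounds.

Three questions are left open. First, Theorem 3 III concerns the estimated levels, and does not decide whether fewer rounds might still separate a given pair of clusters. Second, the upper limit on $t$ is not claimed to be sharp. Third, Theorem 4 requires a deep valley. An $r$-dimensional form of Theorem 2 would give a consistent density estimate through Lemma 6, but the circuits used to prove Theorem 2 are special to the plane.
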